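# Leading Cruise Control under Uncertain Driver Nonlinearity: Disturbance Threshold, Sharp Exponent, and Looking-Behind Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Leading Cruise Control (LCC), a connected and autonomous vehicle (CAV) can steer the linearized motion of any number $n$ of human-driven vehicles (HDVs) behind it. This does not say how large a disturbance the nonlinear flow can withstand. We determine the exact exponential rate of this threshold for heterogeneous, delay-free drivers who are string unstable on average. Their linearizations are known, while their terms of order $q>1$ are unknown and may vary in time. The CAV has exact measurements of the first $\theta n$ followers. We prove that the largest amplitude of driver disturbances against which some causal controller keeps the flow near equilibrium is $e^{-\kappa n+o(n)}$. The exponent $\kappa$ comes from the unique solution of an explicit fixed-point equation, and linear controllers approach it. Monitoring any positive fraction of the followers raises the threshold exponentially, and the benefit saturates at a fraction strictly below one. With full information, the linearized model overestimates the threshold exponentially, while the usual small-gain estimate underestimates it exponentially.

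## I. Introduction

Small fluctuations in human driving can grow into stop-and-go waves [2], and a single automated vehicle can damp such waves on a ring road [3]. This has been explained through the stabilizability of linearized mixed traffic [4], [5] and through local stabilization of a nonlinear model [6]. On an open road, Connected Cruise Control responds to several vehicles ahead [7]. Wang, Zheng, Chen, Xu and Li [1] introduced LCC, in which the CAV also responds to vehicles behind; a related design appears in [8]. They proved that, for generic parameters, the linearized followers are controllable whatever their number. They also observed numerically that control becomes exponentially harder as this number grows, and they raised the question of how many followers the CAV should take into account.

Related work treats disturbances that enter the uncontrollable mode of a ring [9] and the penetration rate needed for eigenvalue stability with heterogeneous drivers [10]. Integral constraints of Bode type give limits for linear platoons [11], [12]. These results do not give the size of the disturbances that a long nonlinear flow can withstand under the best controller.

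### A. Notion of Disturbance Threshold

An LCC design typically uses the linearization of each driver, together with the fact that the remaining terms are of higher order. We ask what can be guaranteed from this information. The *disturbance threshold* is the largest amplitude of driver disturbances for which one controller keeps every flow consistent with the information near equilibrium.

The closest earlier work that we know concerns other spatially extended systems. Transient growth combined with weak nonlinearity is a standard explanation of transition in shear flows [13]. Egolf and Socolar [14] used this mechanism to explain why sparse control fails in noisy lattices. For linear amplification $\Gamma$ and a nonlinearity of order $q$, comparing linear and nonlinear terms predicts a threshold $\Gamma^{-q/(q-1)}$. We call this the small-gain estimate. Grigoriev and Handel [15] reported that it disagrees with simulations of a controlled Ginzburg–Landau equation. Those studies concern particular controllers, whereas we optimize over all causal controllers.

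The difficulty is that control creates its own disturbances. To cancel a wave that starts behind it, the CAV must send a corrective wave through the intervening drivers. Their nonlinear response to that wave must be corrected in turn.

### B. Contributions

The results assume known, delay-free linearizations that are string unstable on average, and exact measurements.

- We find the exact exponent of the disturbance threshold under worst-case higher-order terms, for every order $q>1$ and every monitored fraction $\theta\in[0,1]$ (Theorem 1). The limitation holds for nonlinear and time-varying controllers. Linear controllers using a bounded number of velocity signals come arbitrarily close to the exponent.
- We show that monitoring $o(n)$ followers leaves the exponent unchanged, that any positive fraction lowers it, and that it is minimal exactly when $\theta\ge\theta_q$, where $0<\theta_q<1$. With full information it lies strictly between the linearized exponent and the small-gain exponent (Theorem 2).
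- For identical drivers we bound $\theta_q$ explicitly and compute the benefit of looking behind near the onset of instability. For the parameters of [1], $\theta_q<0.15$. We also show that the exponential benefit holds for each fixed smooth, string unstable law when errors must stay below $n^{-2}$.

Section II sets up the model and Section III states the main theorem. Sections IV and V prove its two halves. Section VI examines the value of looking behind, and Section VII concludes.

## II. Theoretical Modeling Framework

### A. Nonlinear Dynamics of Individual Vehicles

The CAV has index $0$ and the HDVs have indices $1,\dots,n$. Let $\tilde p_i$, $\tilde v_i$ and $\tilde s_i=\tilde p_{i-1}-\tilde p_i$ be the errors in position, velocity and spacing relative to uniform motion. All errors vanish at $t=0$. The CAV obeys $\dot{\tilde v}_0=u$, and the HDVs obey
$$
\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad
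\dot{\tilde v}_i=\alpha_{i1}\tilde s_i-\alpha_{i2}\tilde v_i+\alpha_{i3}\tilde v_{i-1}+d_i. \tag{1}
$$
The term $d_i$ contains the external disturbance and the nonlinear remainder of the car-following law. With $y_i=(\tilde s_i,\tilde v_i,\tilde v_{i-1})$, we know only that
$$
|d_i(t)|\le \bar w+\Lambda|y_i(t)|^q, \tag{2}
$$
where $\Lambda>0$ and $q>1$ are fixed.

Near equilibrium, a $C^2$ law $\dot v_i=F(s_i,\dot s_i,v_i)+w_i$ with $|w_i|\le\bar w$ satisfies (2) with $q=2$. The optimal velocity model at the equilibrium used in [1] satisfies it with $q=3$. Conversely, every trajectory satisfying (2) is produced by disturbances $|w_i|\le\bar w$ and remainders $c_i(t)|y_i|^q$ with $|c_i(t)|\le\Lambda$.

### B. Controllers and the Threshold

The CAV measures its own state and the states of vehicles $1,\dots,m_n$, where $m_n/n\to\theta\in[0,1]$. A *controller* is a deterministic causal map from these signals to $u$. We require that, for every locally bounded measurable $d$, the closed loop has a unique solution on each interval $[0,t]$. The controller may depend on $n$ and on all the constants in (1) and (2).

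Fix tolerances $\delta_n\in(0,1]$ with $\log\delta_n=o(n)$. A constant tolerance is allowed.

**Definition 1 (Disturbance threshold).** Given a controller, $d$ is *admissible* on $[0,t]$ if (2) holds almost everywhere on that interval for all $i$. The controller *withstands* $\bar w$ if admissibility on $[0,t]$ implies that $|y_1|,\dots,|y_n|$, $|\tilde p_0|$ and $|u|$ are at most $\delta_n$ there. The threshold $w_n^*$ is the supremum of the levels withstood by some controller.

The bound on $\tilde p_0$ also bounds the spacing error behind a head vehicle moving at constant speed. The definition therefore covers both free-driving and car-following LCC [1] with undisturbed traffic ahead.

### C. Average Gain of the Drivers

Put
$$
\varphi_i(s)=\alpha_{i3}s+\alpha_{i1},\quad \gamma_i(s)=s^2+\alpha_{i2}s+\alpha_{i1},\quad G_i=\frac{\varphi_i}{\gamma_i},\quad \Pi_k=G_1\cdots G_k,
$$
with $\Pi_0=1$. Hats denote Laplace transforms and $j^2=-1$. From (1),
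$$
\hat v_k=\Pi_k\hat v_0+\sum_{i\le k}\frac{\Pi_k}{\Pi_i}\frac{s}{\gamma_i}\hat d_i. \tag{3}
$$

**Assumption 1.** The triples $(\alpha_{i1},\alpha_{i2},\alpha_{i3})$, $i\ge1$, lie in a compact subset of $\{\alpha_1>0,\ \alpha_2>\alpha_3>0\}$. The empirical distribution of the first $k$ triples converges weakly to a measure $\mu$. The average logarithmic gain
$$
L(s)=\int\log|G_\alpha(s)|\,d\mu(\alpha)
$$
satisfies $\kappa_0:=\max_\omega L(j\omega)>0$.

Convergence holds for identical drivers, and almost surely for independent, identically distributed drivers. The condition $\kappa_0>0$ is what we mean by string instability on average.

Choose $\nu_0\in(0,1/2)$ such that all poles and zeros of the $G_\alpha$ have real part at most $-2\nu_0$. The function $\log|(1+s)G_\alpha(s)|$ is jointly continuous in $\alpha$ and in $s\in\{\operatorname{Re}s\ge-\nu_0\}\cup\{\infty\}$. By compactness, $k^{-1}\log|\Pi_k|\to L$ uniformly. Hence
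$$
\log|\Pi_k(s)|=kL(s)+o(n)\quad\text{uniformly for }0\le k\le n,\ \operatorname{Re}s\ge-\nu_0. \tag{4}
$$
On this half-plane $G_\alpha'/G_\alpha$ is uniformly bounded. The function $L$ is harmonic and Lipschitz there, $L(0)=0$, and $L(s)\to-\infty$ as $|s|\to\infty$. In particular, $L<\kappa_0$ for $\operatorname{Re}s>0$.

## III. The Threshold Exponent

For a function $g$ on the imaginary axis, write
$$
\mathcal P[g](s)=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-j\omega|^2}\,g(j\omega)\,d\omega .
$$
We use the following standard facts.

**Lemma 1 (Half-plane function theory [16]).**

1. If $g$ is bounded and continuous, then $\mathcal P[g]$ is its bounded harmonic extension, and is continuous up to the axis. There is an analytic function $\Theta$ with $\log|\Theta|=\mathcal P[g]$, which can be taken real on the real axis if $g$ is even.
2. A subharmonic function that is bounded above and upper semicontinuous up to the axis is at most the Poisson integral of its boundary values.
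3. If $\Phi$ is analytic and $|\Phi(s)|\le B/|1+s|$ on $\operatorname{Re}s>-\nu$, with $0<\nu<1/2$, then $\Phi$ has a causal impulse response of $L^1$ norm at most $C_\nu B$.
4. If $g$ is bounded and compactly supported in the plane, then $E=g*(\pi s)^{-1}$ satisfies $\bar\partial E=g$ as a distribution. Moreover $|E|\le C\sup|g|$, where $C$ depends only on the support.

Statement 3 combines the Paley–Wiener theorem with the Cauchy–Schwarz inequality.

### A. A Fixed-Point Equation

Let $\mathcal H$ be the set of convex nondecreasing functions $H:\mathbb R\to[0,\infty)$ with $H(\ell)=\ell$ for $\ell\ge\kappa_0$. Such a function has slopes in $[0,1]$ and satisfies $\ell^+\le H(\ell)\le\max\{\ell,\kappa_0\}$, where $\ell^+=\max\{\ell,0\}$. The set $\mathcal H$ is complete in the uniform distance.

For $H\in\mathcal H$ define
$$
A(\ell)=\frac{H(q\ell)}q,\qquad h=\mathcal P[A\circ L],\qquad
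M(\ell)=\max_{\operatorname{Re}s\ge0,\ L(s)=\ell}h(s)\quad(\ell\le\kappa_0). \tag{5}
$$
The level sets in (5) are nonempty and compact. Set
$$
(\mathcal TH)(\ell)=\max\{M(\ell),\ \kappa_0-\theta(\kappa_0-\ell)\}\quad(\ell\le\kappa_0), \tag{6}
$$
and $(\mathcal TH)(\ell)=\ell$ for $\ell>\kappa_0$.

**Lemma 2.** For every $H\in\mathcal H$ the following hold.

1. For $\operatorname{Re}s>0$ we have $A(L(s))<h(s)<\kappa_0$. For $\ell<\kappa_0$ we have $M(\ell)>A(\ell)$, and every maximizer in (5) has positive real part.
2. $M$ is convex, its slopes lie in $(0,1]$, and $M(\kappa_0)=\kappa_0$.

Moreover, $\mathcal T$ is an order-preserving contraction of $\mathcal H$ with constant $1/q$.

*Proof.* The boundary data $A\circ L$ take values in $[0,\kappa_0]$. They are nonconstant, since $A(\kappa_0)=\kappa_0$ and $A(0)\le\kappa_0/q$. Thus $h<\kappa_0$ inside the half-plane.

The function $A\circ L-h$ is bounded, subharmonic and zero on the axis. It is therefore either negative inside or identically zero. In the second case $h=L$ on the open set where $L>\kappa_0/q$, and hence everywhere. This contradicts $h\ge0$. Every level $\ell<\kappa_0$ is attained by $L$ inside the half-plane, so statement 1 follows.

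For convexity, let $\lambda$ be the affine function that agrees with $M$ at $\ell_1<\ell_2$. The harmonic function $h-\lambda\circ L$ is nonpositive on these two level sets. It is also nonpositive at axis points where $\ell_1\le L\le\ell_2$, because $A$ is convex and $A\le M$. The maximum principle gives $M\le\lambda$ on $[\ell_1,\ell_2]$.

The level set $L=\kappa_0$ lies on the axis, so $M(\kappa_0)=\kappa_0$. Since $M(\ell)\ge\ell$, the slopes are at most one. As $|s|\to\infty$ we have $h(s)\to\inf A$, so $M(\ell)\to\inf A$ as $\ell\to-\infty$. Since $M>\inf A$, the slopes are positive.

It follows that $\mathcal TH\in\mathcal H$. The map $H\mapsto A$ divides distances by $q$, and the other operations in (5) and (6) do not increase them. All of these operations preserve order. ∎

### B. Main Result

Let $H_{q,\theta}$ be the unique fixed point of $\mathcal T$, and put $\kappa(q,\theta)=H_{q,\theta}(0)$.

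**Theorem 1.** Consider the system (1), (2) under Assumption 1, with $q>1$ and $m_n/n\to\theta$. Then
$$
\lim_{n\to\infty}\frac1n\log w_n^*=-\kappa(q,\theta). \tag{7}
$$
For every $\kappa'>\kappa(q,\theta)$ and all large $n$, the level $e^{-\kappa'n}$ is withstood by a linear time-invariant controller. The number of velocity signals it uses is bounded independently of $n$.

Thus, as $\bar w\to0$, the largest number of HDVs that one CAV can be guaranteed to lead is $(1+o(1))\log(1/\bar w)/\kappa(q,\theta)$. The exponent does not depend on $\Lambda$ or on $\delta_n$.

**Remark 1.** The Legendre transform
$$
b(x)=\inf_{\ell}\{H_{q,\theta}(\ell)-x\ell\},\qquad 0\le x\le1, \tag{8}
$$
explains the fixed point. The controller of Section IV can absorb a forcing of size about $e^{-nb(x)}$ at vehicle $xn$. To keep the nonlinear remainder below this size, it must hold the error of that vehicle below $e^{-nb(x)/q}$. These error limits restrict the corrective waves, and so they determine $b$ again.

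## IV. Controller Design

This section proves the lower bound on $w_n^*$ and the last assertion of Theorem 1. Take $H=H_{q,\theta}$, with $A,h,M$ as in (5) and $b$ as in (8). Put $a=b/q$.

The function $b$ is concave, finite and upper semicontinuous on $[0,1]$, hence continuous. The infimum in (8) may be restricted to $\ell\le\kappa_0$. From (5), (6) and (8),
$$
\begin{gathered}
0\le b\le H(0),\qquad a(x)+x\ell\le A(\ell)\le H(\ell),\qquad h\le H\circ L,\\
b(x)\le(1-x)\kappa_0,\quad\text{with equality for }x\ge\theta .
\end{gathered} \tag{9}
$$

**Lemma 3 (Weighted peak gain).** There is an absolute constant $C_0$ with the following property. For every $\varepsilon\in(0,1)$ and all large $n$, some linear time-invariant controller achieves
$$
e^{na(k/n)}|y_k(t)|,\ \ |\tilde p_0(t)|,\ \ |u(t)|\ \le\ e^{C_0\varepsilon n}\max_i e^{nb(i/n)}\|d_i\|_{L^\infty[0,t]} \tag{10}
$$
for all $k$, $t$ and $d$. The number of velocity signals it uses is bounded independently of $n$.

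*Proof.* We write $\lesssim$ for an inequality that holds for large $n$ up to a factor $e^{C\varepsilon n}$, with $C$ absolute.

*Step 1: Choice of blocks.* By compactness there is a finite set $\mathcal S\subset(-\infty,\kappa_0]$ such that
$$
\min_{\ell\in\mathcal S}\{H(\ell)-x\ell\}\le b(x)+\varepsilon\qquad(0\le x\le1).
$$
Choose an integer $R$ such that $2(1+\kappa_0+\max_{\mathcal S}|\ell|)/R\le\varepsilon$ and such that $b$ varies by at most $\varepsilon$ on intervals of length $2/R$. Choose $\nu\in(0,\nu_0)$ such that $|L(s+\nu)-L(s)|\le\varepsilon$ for $\operatorname{Re}s\ge-\nu$.

Put $k_r=\lfloor rm_n/R\rfloor$ for $0\le r\le R$. Block $r$ consists of the vehicles $k_{r-1}<i\le k_r$. Empty blocks are omitted.

*Step 2: One filter for each block.* Fix $r$, and pick $\ell\in\mathcal S$ attaining the minimum above at $x=k_r/n$. Every $i$ in block $r$ then satisfies
$$
e^{nH(\ell)-k_r\ell}\lesssim e^{nb(i/n)},\qquad e^{nH(\ell)-i\ell}\lesssim e^{nb(i/n)}. \tag{11}
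$$
Let $\chi=\chi_0\circ L$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, zero below $\ell-\varepsilon$, and one above $\ell+\varepsilon$. The support of $\chi$ in $\operatorname{Re}s\ge-\nu$ is compact. Only finitely many such cutoffs occur.

We correct this cutoff to an analytic function by the $\bar\partial$ method used for corona problems [16], [17]. Let $\log|\Theta|=h$, and on $\operatorname{Re}s>-\nu$ define
$$
W(s)=\frac{\Pi_{k_r}(s)}{(1+s)^2\,\Theta(s+\nu)^n},\qquad
E=\Big(\mathbf 1_{\operatorname{Re}s>-\nu}\frac{\bar\partial\chi}{W}\Big)*\frac1{\pi s},\qquad
T_r=\chi-WE .
$$
Then $\bar\partial T_r=0$, so $T_r$ is analytic. It is real on the real axis.

On the support of $\bar\partial\chi$ we have $|L-\ell|\le\varepsilon$, and hence $h(s+\nu)\le H(\ell)+2\varepsilon$ by (9). Equations (4) and (11) and Lemma 1 give
$$
\sup|E|\lesssim e^{nb(i/n)}\qquad(i\text{ in block }r). \tag{12}
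$$

*Step 3: The controller.* Set
$$
\hat u=-\sum_r\frac{sT_r}{\Pi_{k_r}}\Big(\hat v_{k_r}-\frac{\Pi_{k_r}}{\Pi_{k_{r-1}}}\hat v_{k_{r-1}}\Big). \tag{13}
$$
Each filter $sT_r/\Pi_{k_r}$ is $O(1/|1+s|)$ on $\operatorname{Re}s>-\nu$, so it is causal and stable. By (3), the expression in parentheses depends only on the $d_i$ in block $r$, and not on $u$. The closed loop therefore has a unique solution.

The transfer function from $d_i$ to $\tilde p_k$ is $\Phi_{ki}/\gamma_i$, where
$$
\Phi_{ki}=\frac{\Pi_k}{\Pi_i}\big(\mathbf 1_{k\ge i}-T_r\big)
$$
for $i$ in block $r$. For $i>m_n$ the same formula holds with $T_r$ replaced by zero.

*Step 4: The estimate.* We claim that
$$
|\Phi_{ki}(s)|\lesssim e^{nb(i/n)-na(k/n)}\qquad(\operatorname{Re}s>-\nu). \tag{14}
$$
For each $n$ the function $\Phi_{ki}$ is bounded and analytic, so it suffices to bound it as $\operatorname{Re}s\to-\nu$. For $i$ in block $r$, write
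$$
\Phi_{ki}=\frac{\Pi_k}{\Pi_i}(\mathbf 1_{k\ge i}-\chi)+\frac{\Pi_k}{\Pi_i}WE .
$$

If $k\ge i$, the first term vanishes unless $L\le\ell+\varepsilon$. If $k<i$, it vanishes unless $L\ge\ell-\varepsilon$. In both cases its modulus is $\lesssim e^{(k-i)\ell}$. By (9), $k\ell\le nH(\ell)-na(k/n)$, and (11) gives the required bound.

For the second term, note that $|\Pi_{k_r}/\Pi_i|\lesssim1$. On the boundary line, $h(s+\nu)=A(L(s+\nu))$. Hence (9) gives
$$
|\Pi_kW/\Pi_i|\lesssim e^{kL(s+\nu)-nA(L(s+\nu))}\le e^{-na(k/n)}.
$$
Together with (12), this bounds the second term.

For $i>m_n$ we have $|\Phi_{ki}|\lesssim e^{(k-i)\kappa_0}$. Then (14) follows from the second line of (9) and the continuity of $b$.

The bound (14) also holds for $s\Phi_{0i}$, because $\chi$ has compact support and $W$ contains the factor $(1+s)^{-2}$. Both $1/\gamma_i$ and $s/\gamma_i$ are uniformly $O(1/|1+s|)$. Lemma 1 now bounds the $L^1$ norms of the impulse responses from $d_i$ to $\tilde p_k$, $\tilde v_k$ and $u$. Summing over $i$ and using the continuity of $a$ gives (10). ∎

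*Proof of the lower bound in Theorem 1.* Put
$$
B=e^{C_0\varepsilon n},\qquad \eta=e^{-(qC_0+1)\varepsilon n/(q-1)},\qquad \bar w=\eta\, e^{-nH(0)}.
$$
Let $Y(t)=\max_k\sup_{t'\le t}e^{na(k/n)}|y_k(t')|$. This function is continuous and $Y(0)=0$. Since $b=qa$ and $b\le H(0)$, admissibility and (10) give
$$
Y\le B(\eta+\Lambda Y^q).
$$
For large $n$ we have $\Lambda(2B\eta)^q=2^q\Lambda e^{-\varepsilon n}\eta<\eta$. Therefore $Y$ never reaches $2B\eta$.

By (10), all the signals in Definition 1 remain below $2B\eta$. This number is exponentially small, and so it is less than $\delta_n$ for large $n$. The controller thus withstands $\bar w$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## V. A Limitation for All Causal Controllers

For each large $n$, fix any controller and any level $\bar w_n>0$ that it withstands. We must prove that
$$
\limsup_{n\to\infty} n^{-1}\log\bar w_n\le-\kappa(q,\theta). \tag{15}
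$$
The proof does not use the bounds on $u$ and $\tilde p_0$.

### A. Reachable Errors and Admissible Pulses

Let $z_k=(\tilde s_k,\tilde v_k)$ for $k\ge1$, and let $z_0=\tilde v_0$. Let $r_k$ be the supremum of $|z_k(t)|$ over all $t$ and all $d$ admissible on $[0,t]$. Then $r_k\le1$.

An admissible disturbance remains admissible if it is set to zero after a time $t_0$. We say that vehicle $i$ *admits a pulse of size* $\rho$ if some such truncated disturbance is still admissible for all time after $(\rho/\Delta)\mathbf 1_{[t_0,t_0+\Delta]}$ is added to $d_i$, for some $\Delta\in(0,1/n]$. Every vehicle admits a pulse of size $\bar w_n/n$.

**Definition 2.** A line $\ell\mapsto c+x\ell$, with $0\le x\le1$, is an *error bound* if $\limsup n^{-1}\log r_{k_n}\le-c$ whenever $k_n/n\to x$. It is a *pulse bound* if $\limsup n^{-1}\log\rho_n\le-c$ whenever $i_n/n\to x$ and vehicle $i_n$ admits a pulse of size $\rho_n$.

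The nonlinearity turns pulse bounds into error bounds.

**Lemma 4.** If $c+x\ell$ is a pulse bound and $x>0$, then $c/q+x\ell$ is an error bound.

*Proof.* Let $i\ge1$ and $r_i>0$. Choose an admissible history with $|z_i(t_0)|\ge r_i/2$. Continue it with $d_i=\Lambda(r_i/4)^q$ and all other components zero.

This continuation is admissible as long as $|z_i|\ge r_i/4$. During that time, (1) gives $|\dot z_i|\le C(r_i+r_{i-1})$ for a constant $C\ge1$. It therefore remains admissible for the time
$$
\Delta=\frac{r_i}{4Cn(r_i+r_{i-1})},
$$
after which we set $d=0$. So vehicle $i$ admits a pulse whose size $\rho$ satisfies
$$
r_i^{q+1}\le C'n\rho\,(r_i+r_{i-1}).
$$
Let $\beta\le0$ be the supremum of $\limsup n^{-1}\log r_{k_n}$ over all sequences with $k_n/n\to x$. Either $\beta=-\infty$, or the last inequality gives $(q+1)\beta\le-c+\beta$. In both cases $\beta\le-c/q$. ∎

### B. From Error Bounds to Pulse Bounds

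Compare the trajectories with and without a pulse of size $\rho$ at vehicle $i$. By causality they agree up to time $t_0$. Move $t_0$ to the origin, and let $V_k$ be the Laplace transform of the difference of the two velocities of vehicle $k$. By (3),
$$
V_k=\Pi_kV_0+\mathbf 1_{k\ge i}\frac{\Pi_k}{\Pi_i}f,\qquad
f(s)=\rho\,\frac{s}{\gamma_i(s)}\,\frac{1-e^{-\Delta s}}{\Delta s}. \tag{16}
$$
This identity holds whatever the controller is. For fixed $\nu>0$ and $\operatorname{Re}s\ge\nu$,
$$
|V_k|+|V_k'|\le C_\nu r_k,\qquad |f|+|f'|\le C_\nu\rho. \tag{17}
$$
Since $\Delta\le1/n$, the ratio $|f|/\rho$ is bounded away from zero on each compact subset of $\operatorname{Re}s>0$ for large $n$.

**Lemma 5 (Unmonitored vehicles).** If $\theta<x<1$, then $(1-x)\kappa_0+x\ell$ is a pulse bound.

*Proof.* If $i/n\to x$, then $i>m_n$ for large $n$. The pulse does not affect the measurements, so $V_0=0$ and $V_n=f\,\Pi_n/\Pi_i$. For fixed $s$ with $\operatorname{Re}s>0$, equations (4) and (17) give $\limsup n^{-1}\log\rho\le-(1-x)L(s)$. Now let $L(s)$ approach $\kappa_0$. ∎

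For monitored vehicles we need a property of the functions in (5).

**Lemma 6.** Let $H\in\mathcal H$. For all but countably many $\ell_0<\kappa_0$, the function $M$ has a tangent $c+x\ell$ at $\ell_0$, and there is a polygonal path in $\operatorname{Re}s\ge0$ with the following properties.

1. Its endpoints $j\omega_-$ and $j\omega_+$ satisfy $L(j\omega_-)<\ell_0<L(j\omega_+)$.
2. The function $U=h-xL$ is at least $c$ on the path, and exceeds $c$ at both endpoints.

*Proof.* Exclude the corners of $M$ and the critical values of $L$. Both sets are countable. By Lemma 2, $x>0$, and a maximizer $s_0$ for $M(\ell_0)$ lies in the open half-plane. We have $U(s_0)=c$, and $U\le c$ on $\{L=\ell_0\}$.

Since $h\le M\circ L$, we have $U(s)\le c+o(|s-s_0|)$. Thus $\nabla U(s_0)=0$. The function $U$ is harmonic and tends to $+\infty$ at infinity, so it is nonconstant. The leading term of $U-c$ at $s_0$ is therefore $\operatorname{Re}[c_1(s-s_0)^m]$, with $c_1\ne0$ and $m\ge2$.

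Every open half-circle of directions contains a direction in which this term is positive. Since $\nabla L(s_0)\neq0$, two short segments leave $s_0$ along which $U>c$, one with $L>\ell_0$ and the other with $L<\ell_0$.

Let $\Omega_+$ and $\Omega_-$ be the components of $\{\operatorname{Re}s\ge0:U>c\}$ that contain these segments. They avoid $\{L=\ell_0\}$, so $L-\ell_0$ keeps its sign on each. Each meets the axis. For a bounded component this follows from the maximum principle. An unbounded component contains all points of the closed half-plane with large modulus.

Both components are relatively open, hence polygonally connected. Joining $s_0$ to the axis through each of them gives the path. ∎

**Lemma 7.** Let $H\in\mathcal H$, and suppose that $A$ is the pointwise supremum of a family of error bounds. Then every tangent $c+x\ell$ in Lemma 6 is a pulse bound.

*Proof.* Let $i/n\to x$, and put $T=-\Pi_iV_0/f$. By (16),
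$$
\mathbf 1_{k\ge i}-T=\frac{\Pi_iV_k}{\Pi_kf}\qquad(0\le k\le n). \tag{18}
$$
Small errors ahead of vehicle $i$ force $T$ to be near $0$, and small errors behind it force $T$ to be near $1$. Differentiation removes this distinction, a familiar device in value distribution theory [18].

*Step 1: The derivative.* Differentiating (18) shows that $Z=-f^2T'/\Pi_i$ satisfies, for every $k$,
$$
Z=\frac1{\Pi_k}\Big[fV_k'-f'V_k+fV_k\Big(\frac{\Pi_i'}{\Pi_i}-\frac{\Pi_k'}{\Pi_k}\Big)\Big].
$$
Thus $Z$ is analytic in $\operatorname{Re}s>0$. On $\operatorname{Re}s\ge\nu$, (17) gives
$$
|Z|\le C_\nu\, n\rho\, r_k/|\Pi_k|\qquad(0\le k\le n). \tag{19}
$$
The choice $k=0$ shows that $|Z|/\rho\le C_\nu n$.

Apply (19) with each error bound in the given family, and use (4). At every point of the line $\operatorname{Re}s=\nu$ we obtain
$$
\limsup n^{-1}\log|Z/\rho|\le-A\circ L .
$$
So the positive part of $n^{-1}\log|Z/\rho|+A\circ L$ is uniformly bounded on that line and tends to zero pointwise. Its Poisson integral tends to zero locally uniformly.

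Now apply Lemma 1 to $\log|Z|$ on $\operatorname{Re}s\ge\nu$. Since $A\circ L$ is Lipschitz,
$$
n^{-1}\log|Z(s)/\rho|\le-h(s-\nu)+C\nu+o(1), \tag{20}
$$
locally uniformly in $\operatorname{Re}s>\nu$, with $C$ independent of $\nu$.

Fix $\varepsilon>0$, and translate the path of Lemma 6 to the right by $2\nu$. Recall that $T'=-Z\Pi_i/f^2$. If $\nu$ is small enough, then (4), (20) and the inequality $U\ge c$ give
$$
\rho\,|T'|\le e^{-n(c-\varepsilon)} \tag{21}
$$
along the translated path, for all large $n$.

*Step 2: The endpoints.* Put $\ell_\pm=L(j\omega_\pm)$. Then $A(\ell_\pm)-x\ell_\pm=U(j\omega_\pm)>c$. The given family therefore contains error bounds $a_\pm+x_\pm\ell$ with
$$
a_\pm+(x_\pm-x)\ell_\pm>c .
$$
These lines lie below $A$, so
$$
a_\pm+(x_\pm-x)\ell_0\le A(\ell_0)-x\ell_0\le c .
$$
Since $\ell_-<\ell_0<\ell_+$, subtraction gives $x_-<x<x_+$.

Use (18) with $k=\lfloor x_-n\rfloor<i$ and with $k=\lfloor x_+n\rfloor\ge i$. For small $\nu$ and large $n$,
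$$
\rho\,|T(j\omega_-+2\nu)|\le e^{-n(c-\varepsilon)},\qquad
\rho\,|1-T(j\omega_++2\nu)|\le e^{-n(c-\varepsilon)}. \tag{22}
$$

*Step 3: Integration.* The translated path has fixed finite length. Integrating (21) along it and using (22) gives $\rho\le Ce^{-n(c-\varepsilon)}$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### C. Iteration

*Proof of the upper bound in Theorem 1.* Put $H_0(\ell)=\ell^+$ and $H_{m+1}=\mathcal TH_m$. Let $A_m$ and $M_m$ be the functions associated with $H_m$ by (5). We show by induction that each $A_m$ is a supremum of error bounds.

For $A_0=\ell^+$ this holds because $r_k\le1$, which makes the lines $0$ and $\ell$ error bounds.

Suppose that it holds for $A_m$. By (6) and Lemma 2, $H_{m+1}$ is the supremum of three kinds of lines:

- the tangents of $M_m$ supplied by Lemma 6;
- the lines $(1-x)\kappa_0+x\ell$ with $\theta<x<1$;
- the line $\ell$.

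Lines of the first two kinds have positive slope, and they are pulse bounds by Lemmas 7 and 5. Lemma 4 converts each such line $c+x\ell$ into the error bound $c/q+x\ell$. Together with the line $\ell$, these error bounds have supremum $H_{m+1}(q\ell)/q=A_{m+1}(\ell)$. This completes the induction.

Every vehicle admits a pulse of size $\bar w_n/n$. Hence $\limsup n^{-1}\log\bar w_n\le-c$ for every pulse bound $c+x\ell$. The intercepts of the pulse bounds found at step $m$ have supremum $H_{m+1}(0)$, because this number is positive. By Lemma 2, $H_m\to H_{q,\theta}$. This proves (15) and Theorem 1. ∎

For comparison, the first step of the iteration describes the linearized model. Define
$$
\kappa_{\rm lin}=\max\{\mathcal P[L^+](s):\ \operatorname{Re}s\ge0,\ L(s)=0\}.
$$

**Corollary 1.** If $\Lambda=0$, then (7) holds with exponent $\max\{\kappa_{\rm lin},(1-\theta)\kappa_0\}$.

*Proof.* This number is $H_1(0)$. The pulse bounds at step $m=0$ do not use Lemma 4, so they give the upper bound on $w_n^*$.

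For the lower bound, take $H=H_1$, $A=\ell^+$, $h=\mathcal P[L^+]$ and $a=0$, with $b$ the Legendre transform of $H_1$. Then (9) holds, and the proof of Lemma 3 applies unchanged. Inequality (10) gives the claim. ∎

## VI. The Value of Looking Behind

### A. Comparison of Exponents and the Saturation Range

Let $\omega_*>0$ satisfy $L(j\omega_*)=\kappa_0$, and put
$$
\lambda_*=\frac1\pi\int_{\mathbb R}\frac{\kappa_0-L^+(j\omega)}{(\omega-\omega_*)^2}\,d\omega,\qquad
\tau_*=\frac1\pi\int_{\mathbb R}\frac{\kappa_0-L(j\omega)}{(\omega-\omega_*)^2}\,d\omega .
$$
Both integrals are finite, and $0<\lambda_*<\tau_*$. All poles and zeros of the $G_\alpha$ lie in the left half-plane, so $L=\mathcal P[L]$. Consequently $\tau_*=-\partial_\xi L(\xi+j\omega_*)|_{\xi=0}$.

**Theorem 2.** Under Assumption 1, the following hold for every $q>1$.

1. $\kappa(q,0)=\kappa_0$, and $0<\kappa(q,\theta)<\kappa_0$ for every $\theta>0$.
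2. $\kappa_{\rm lin}<\kappa(q,1)<\dfrac q{q-1}\,\kappa_{\rm lin}$.
3. Let $\theta_q$ be the left derivative of $H_{q,1}$ at $\kappa_0$. Then $\kappa(q,\theta)=\kappa(q,1)$ for $\theta\ge\theta_q$, and $\kappa(q,\theta)>\kappa(q,1)$ for $\theta<\theta_q$. Moreover,
$$
0<1-\frac{\kappa(q,1)}{\kappa_0}\le\theta_q\le\frac{\lambda_*}{\tau_*}<1 .
$$

*Proof.* At the fixed point, $H(0)=\max\{M(0),(1-\theta)\kappa_0\}$. Lemma 2 gives $0<M(0)<\kappa_0$, which proves statement 1.

For statement 2, take $\theta=1$ and write $\kappa=H(0)=M(0)$. The function $H(\ell)-\ell^+$ is largest at zero, so
$$
0\le A(\ell)-\ell^+\le\kappa/q .
$$
The two extreme values occur at $\ell=\kappa_0$ and $\ell=0$, and $L$ takes both of these values on the axis. Therefore
$$
\mathcal P[L^+]<h<\mathcal P[L^+]+\kappa/q
$$
in the open half-plane. By Lemma 2, both $h$ and $\mathcal P[L^+]$ attain their maxima over $\{L=0\}$ there. Hence $\kappa_{\rm lin}<\kappa<\kappa_{\rm lin}+\kappa/q$.

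For statement 3, convexity shows that $\kappa_0-\theta(\kappa_0-\ell)\le H_{q,1}(\ell)$ for all $\ell\le\kappa_0$ exactly when $\theta\ge\theta_q$. In that case $H_{q,1}$ is also the fixed point for $\theta$. Taking $\theta=\theta_q$ and $\ell=0$ gives $(1-\theta_q)\kappa_0\le\kappa(q,1)$.

Suppose that $\theta<\theta_q$. Order preservation gives $H_{q,\theta}\ge H_{q,1}$, and the inequality is strict on an interval just below $\kappa_0$. The boundary data in (5) are then strictly larger on an open set of frequencies. So $h$ is strictly larger throughout the open half-plane, and $M(0)$ is strictly larger too.

Finally, take $\theta=1$ and $s=\xi+j\omega_*$ with $\xi\downarrow0$. Then
$$
H_{q,1}(L(s))\ge h(s)\ge\mathcal P[L^+](s)\ge\kappa_0-\lambda_*\xi,\qquad
L(s)=\kappa_0-\tau_*\xi+O(\xi^2).
$$
This gives $\theta_q\le\lambda_*/\tau_*$. ∎

By statement 1, monitoring a fixed number of followers gives the same exponent as not looking behind at all. By statement 2, neither the linearized exponent nor the small-gain exponent is the true one under full information.

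### B. Identical Drivers

For identical drivers we drop the index $i$. String instability then means that $\omega_c^2:=2\alpha_1+\alpha_3^2-\alpha_2^2$ is positive. The next result is proved in the Appendix.

**Theorem 3.** For identical string unstable drivers and $q>1$, the following hold.

1. $\displaystyle\theta_q\le\frac{\lambda_*}{\tau_*}\le\frac{8\sqrt2\,(e^{2\kappa_0}-1)}{3\pi\,\omega_*\tau_*}$.
2. $\kappa(q,1)<\frac q{q-1}\log4$ for all parameter values, although $\kappa_0$ can be arbitrarily large.
3. Fix $\alpha_2$ and $\alpha_3$, and decrease $\alpha_1$ so that $\omega_c\to0$. With $\zeta=q^{-1/2}$,
$$
1-\frac{\kappa(q,1)}{\kappa_0}\ \sim\ \Big(1+\frac\zeta2\Big)\sqrt{1-\zeta}\ \frac{4\,\omega_c^3}{3\pi\alpha_1(\alpha_2-\alpha_3)} .
$$
The same formula with $\zeta=0$ holds for $1-\kappa_{\rm lin}/\kappa_0$.

**Remark 2.** The parameters of [1] are $\alpha_1=0.3\pi$, $\alpha_2=1.5$ and $\alpha_3=0.9$. They give $\omega_*\approx0.451$, $\kappa_0\approx0.0239$ and $\tau_*\approx0.907$, so $\theta_q<0.15$ for every $q$. Monitoring the first 15% of the followers therefore attains the optimal exponent.

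Near the onset of instability, statement 3 shows how much of the linearized benefit survives. The share is about 73% for quadratic remainders and about 84% for cubic ones, whatever the other parameters.

The exponential benefit of looking behind also holds when the nonlinear law is fixed and known.

**Corollary 2.** Let all drivers obey the same time-invariant $C^2$ law, whose linearization satisfies Assumption 1. Let the disturbances satisfy $|w_i|\le\bar w$, and require $|y_i|\le n^{-2}$ for all $i$ and all time.

1. If $m_n=o(n)$, then any controller that meets the requirement with a well-posed closed loop has $\bar w\le e^{-\kappa_0n+o(n)}$.
2. If $\theta>0$, then linear controllers meet it with $\bar w=e^{-\kappa(2,\theta)n-o(n)}$, where $\kappa(2,\theta)<\kappa_0$.

*Proof.* Statement 2 follows from Theorems 1 and 2.

For statement 1, compare $w=0$ with the single disturbance $w_i=\bar we^{-t}$ at $i=m_n+1$. Vehicles $0,\dots,m_n$ move identically in the two cases. Let $e_k$ be the difference of the velocities of vehicle $k$. Use the norm $\|e\|=\|e^{-\nu t}e(t)\|_{L^2}$, and put $g=\max_{\operatorname{Re}s=\nu}|G(s)|$. For small $\nu>0$ we have $g>1$.

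Along both trajectories the remainder has Lipschitz constant $O(n^{-2})$. Stability of each vehicle gives
$$
\|e_i-(s/\gamma)w_i\|\le Cn^{-2}\bar w,\qquad \|e_k-Ge_{k-1}\|\le Cn^{-2}\|e_{k-1}\|\quad(k>i).
$$
Thus $e_n$ differs from $G^{n-i}(s/\gamma)w_i$ by at most $C\bar wg^{n-i}/n$ in norm.

Apply Parseval's identity, keeping only a frequency interval of length $1/n$ around a maximizer of $|G|$. The norm of $G^{n-i}(s/\gamma)w_i$ is then at least $\bar wg^{n-i}/(C\sqrt n)$. Since $\|e_n\|\le C$, we obtain $\bar w\le C\sqrt n\,g^{-(n-i)}$ for large $n$. Finally, $\log g\to\kappa_0$ as $\nu\to0$. ∎

## VII. Conclusions

We have determined the exponent of the disturbance threshold of LCC when the linearizations of the drivers are known and their higher-order terms are not. It is given by a contraction that balances the forcing which the CAV can cancel against the forcing which its own corrective waves create. The same equation gives the fraction of followers beyond which further measurements no longer improve the exponent.

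Several questions remain open. The matching upper bound is a worst case over time-varying remainders, so a controller tailored to one known nonlinear law might do better. We have not estimated the factor $e^{o(n)}$, which may dominate for short strings. Reaction delays, measurement noise and errors in the linear coefficients are not covered.

## Appendix: Proof of Theorem 3

### A. An Integral

Let $y_0=1/\sqrt2$ and $0\le\zeta<1$. We claim that
$$
J(\zeta):=\int_{\mathbb R}\frac{\min\{(y^2-\frac12)^2,\ \frac14(1-\zeta^2)\}}{(y-y_0)^2}\,dy=\frac43(2+\zeta)\sqrt{1-\zeta}. \tag{23}
$$
Folding the integral onto $y>0$ replaces the kernel by $(2y^2+1)/(y^2-\frac12)^2$, whose primitive is $-2y/(y^2-\frac12)$. The minimum changes branch at the points $y_\pm$ with $y_\pm^2=(1\pm\sqrt{1-\zeta^2})/2$. Therefore
$$
J=\sqrt{1-\zeta^2}\,(y_++y_-)+\tfrac23(y_+^3-y_-^3)+(y_+-y_-).
$$
Substituting $y_+\pm y_-=\sqrt{1\pm\zeta}$ and $y_+y_-=\zeta/2$ gives (23).

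### B. Statement 1

On the axis, $e^{2\kappa_0}|\gamma|^2-|\varphi|^2$ is a nonnegative quadratic in $\omega^2$ that vanishes at $\omega_*^2>0$. It therefore equals $e^{2\kappa_0}(\omega^2-\omega_*^2)^2$. Setting $\omega=0$ gives $e^{2\kappa_0}\omega_*^4=(e^{2\kappa_0}-1)\alpha_1^2$.

Using $|\varphi|\ge\alpha_1$ and $\log(1+t)\le t$, we obtain
$$
\kappa_0-L^+(j\omega)\le\tfrac12(e^{2\kappa_0}-1)\min\{(\omega^2/\omega_*^2-1)^2,\ 1\}.
$$
Substitute $\omega=\sqrt2\,\omega_*y$ in the definition of $\lambda_*$, and use $J(0)=8/3$.

### C. Statement 2

Let
$$
D(s)=s^2+\sqrt{\alpha_2^2+\alpha_3^2+2(\sqrt2-1)\alpha_1}\;s+\sqrt2\,\alpha_1 .
$$
This polynomial is Hurwitz, and $|D|^2=|\gamma|^2+|\varphi|^2$ on the axis. Hence $\mathcal P[L^+]\le\log|D/\gamma|$.

For $\operatorname{Re}s\ge0$, direct expansion gives
$$
|\gamma|^2-|\varphi|^2\ge|s|^4-2\alpha_1|s|^2,\qquad |\varphi|\ge\max\{\alpha_1,\alpha_3|s|\}.
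$$
On $\{L=0\}$ we thus have $|\gamma|=|\varphi|$ and $|s|\le\sqrt{2\alpha_1}$. It follows that
$$
|D-\gamma|\le(\alpha_3+\sqrt{\alpha_1})|s|+(\sqrt2-1)\alpha_1\le2\sqrt2\,|\gamma| .
$$
So $\kappa_{\rm lin}<\log4$, and Theorem 2 gives the bound. On the other hand, $|G(j\sqrt{\alpha_1})|\ge\sqrt{\alpha_1}/\alpha_2$, which is unbounded over the parameters.

### D. Statement 3

Put $c_0=1/(2\alpha_1^2)$ and $\tau_0=(\alpha_2-\alpha_3)/\alpha_1$. We have
$$
L(j\omega)=\frac12\log\Big(1+\frac{\omega^2(\omega_c^2-\omega^2)}{|\gamma(j\omega)|^2}\Big).
$$
Hence $L(j\omega_cy)/(c_0\omega_c^4)\to y^2-y^4$ in $C^2$ on compact sets. In particular, $\kappa_0\sim c_0\omega_c^4/4$ and $\omega_*\sim y_0\omega_c$.

The limiting driver has $|G|<1$ on the closed right half-plane except at the origin. So the set $\{L=0\}$ shrinks to the origin. Near the origin, $\partial_\xi L(\xi+j\omega)=-\tau_0+o(1)$. The points $\xi+j\omega$ of $\{L=0\}$ therefore satisfy
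$$
|\omega|\le\omega_c,\qquad \xi=(1+o(1))L(j\omega)/\tau_0=O(\omega_c^4). \tag{24}
$$
One such point has $\omega=\omega_*$.

Statement 1 gives $\theta_q=O(\omega_c^3)$. For $\ell\le\kappa_0$ we have
$$
\kappa_0-\theta_q(\kappa_0-\ell)\le H_{q,1}(\ell)\le\kappa_0 .
$$
Consequently $\kappa(q,1)/\kappa_0\to1$, and the uniformly bounded functions
$$
\psi(y)=\frac{A(L(j\omega_cy))}{c_0\omega_c^4}
$$
converge locally uniformly to $\max\{y^2-y^4,\ 1/(4q)\}$. On a fixed neighborhood of $y_0$ we have $A\circ L=L$, so the convergence there is in $C^2$.

Since $\xi/\omega_c\to0$ in (24), we have $h(\xi+j\omega)=A(L(j\omega))+o(\kappa_0)$ uniformly on $\{L=0\}$. A maximizer of $h$ on this set with $\omega\ge0$ must therefore satisfy $y:=\omega/\omega_c\to y_0$.

For any points of $\{L=0\}$ with $y\to y_0$, the Poisson formula and dominated convergence give
$$
\frac{L(j\omega)-h(\xi+j\omega)}{\xi}
=\frac{c_0\omega_c^3}{\pi}\int_0^\infty\frac{2\psi(y)-\psi(y+t)-\psi(y-t)}{t^2+(\xi/\omega_c)^2}\,dt
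\ \sim\ \frac{c_0\omega_c^3}{\pi}J(\zeta).
$$
By (24), at these points
$$
h=L(j\omega)\Big(1-(1+o(1))\frac{c_0\omega_c^3J(\zeta)}{\pi\tau_0}\Big).
$$
Applying this at a maximizer bounds $\kappa(q,1)$ from above. Applying it at $\omega=\omega_*$ gives the matching bound from below. Formula (23) now yields statement 3. For $\kappa_{\rm lin}$, the same argument applies with $A=\ell^+$ and $\zeta=0$. ∎
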